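# A note on shortest path trees with real arc lengths in $n^{1/2+o(1)}$ passes

Claude

*Autonomous unpublished manuscript*

The Partitioning Shortest Path (PSP) algorithm, including Desrochers's sharp variant, accepts arbitrary real arc lengths and stores only node arrays. On a network with $n$ nodes, however, it may read the arc list about $n$ times. For general directed networks with real lengths and $n^{1+o(1)}$ words of memory, the best earlier bound known to us is still $n^{1-o(1)}$ passes. We give a randomized algorithm that uses $n^{1+o(1)}$ words, each able to hold a real number, and an expected $n^{1/2+o(1)}$ passes. It always returns either an exact shortest path tree or a negative length cycle. The bounds do not depend on the size or the precision of the lengths.

shortest path * real arc lengths * streaming algorithms * negative length cycles

## 1. Introduction

A label-correcting algorithm for the shortest path tree (SPT) problem keeps a few numbers per node and inspects the arcs repeatedly. The arcs can therefore stay in sequential storage, and the main cost is then the number of times they are read. Desrochers [5] gave a sharp variant of the PSP algorithm that uses three node arrays, at most $|N|-1$ iterations and $O(|N|^3)$ time, and that detects negative length cycles.

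Much faster algorithms have since been found for networks held in memory. Fewer passes are also known to suffice for special networks or lengths. In this note we reduce the number of passes to $|N|^{1/2+o(1)}$ in the generality of [5]: any directed network, with real lengths of either sign. The price is randomization and a factor $|N|^{o(1)}$ in memory. The algorithm is not itself a PSP variant, and only its final labels are claimed to be sharp.

## 2. Notations and background

Let $G=(N,A)$ be a directed network without loops, with $n$ nodes, $m$ arcs, a root $r$ and real lengths $l(u,v)$. We write $l(Q)$ for the length of a path $Q$, and $Q[u,v]$ for its subpath from $u$ to $v$. For $X\subseteq N$, the induced network is $G[X]$ and its distance function is $d_X$. To *relax* an arc $(u,v)$ is to replace the label $\lambda(v)$ by $\min\{\lambda(v),\lambda(u)+l(u,v)\}$.

The arcs form a read-only list in arbitrary order, and a *pass* reads this list once. A memory word holds a real number or $O(\log n)$ bits. Real numbers may be added, subtracted, compared, and multiplied or divided by integers of $O(\log n)$ bits. They are never rounded.

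An iteration of the PSP algorithm [10] examines each arc at most once, and is a pass when the arcs are listed in scanning order. A label is *sharp* [18] if it equals the length of the node's path in the current tree. Sharp algorithms were developed further by Glover and Klingman [9], and the network simplex algorithm of Goldfarb and Jin [12] takes $O(nm)$ time. Without restrictions on memory or sharpness, Fineman [7] broke the $O(nm)$ bound for real lengths, and Hair et al. [14] reached $m^{1+o(1)}$. These last two results do not bound the number of passes.

Elkin [6] gave a randomized algorithm for directed networks with negative lengths that uses $O(nb)$ words and $O((n/b)\log n)$ passes, for $1\le b\le n$. With $S$ words, this is $O(n^2\log n/S)$ passes. We know of no better trade-off for the general problem.

Reachability can be decided with near-linear memory in $n^{1/2+o(1)}$ passes [2], and Ghosh and Janfaza [8] obtain this bound for several other digraph problems. Hoppenworth et al. [15] recently reached $n^{1/3+o(1)}$ passes for reachability and shortest paths in the semi-streaming model. Lengths in that model are customarily short integers, and we do not improve on [15] for such data. To our knowledge, none of these results gives exact distances in general networks with real lengths. For the corresponding difficulty in parallel computation, see [16].

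Below, $\Gamma$ denotes a factor $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$, not necessarily the same at each occurrence.

**Theorem.** *Let $n\le S\le n^2$. In the model above, a randomized algorithm finds, in any directed network with real lengths, either a negative length cycle or a shortest path tree from $r$ to all reachable nodes. Its answer is always correct. It uses $O(S)+\Gamma n$ words and an expected*
$$\Gamma\, n/\sqrt S$$
*passes. For $S=n$, this is $n^{1+o(1)}$ words and $n^{1/2+o(1)}$ passes, and the expected time is $\Gamma\,(m\sqrt n+n^2)$.*

Up to the factors $\Gamma$, the number of passes is the square root of Elkin's over the whole range of $S$.

The proof is self-contained, but it borrows several ideas. Lemma 2 is a form of the directed low-diameter decomposition of Bernstein et al. [3], with the random order and radius of [4] and the binary search of [1]. Adding a charge to each step of a path is also used in [3]. Ordered covers of paths by overlapping sets appear in [13], repeated reduction of the number of steps by a constant factor in [17], and distance bounds from landmarks in [11].

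## 3. A new algorithm for SPT

In an acyclic network with a known topological order, one pass can load the arcs among the next $\sqrt S$ nodes and settle all of them (compare [8]). We construct an *index* that plays the role of such an order in a general network, listing each node $n^{o(1)}$ times.

Section 3.2 uses an index to compute distances. Sections 3.3 to 3.5 build the index of a set from indices of much smaller sets. Until Section 4, we assume that there is no negative length cycle.

### 3.1. Conventions

Let $C$ be the largest absolute value of a length. We join every ordered pair of distinct nodes by an artificial arc of length $2nC+1$. This creates no negative cycle, and a shortest path uses such an arc only when no original path exists. These arcs need not be stored, since the minimum label suffices to relax them all. Among parallel arcs, only the shortest matters.

We also add a sufficiently small $\varepsilon>0$ to each length. This is done symbolically, by storing $a+b\varepsilon$ as a pair and comparing lexicographically. Negative cycles stay negative, all other cycles become positive, and the new shortest paths are shortest for the original lengths.

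For the analysis only, number the arcs and break ties between shortest paths by the sum of $2^i$ over their arc numbers $i$. Call the selected paths of $G[X]$ *canonical*. There are at most $n^2$ of them. A subpath of a canonical path is canonical in $G[X]$, and also in any $G[Y]$, $Y\subseteq X$, that contains it.

A path *follows* a list of sets if its node sequence can be cut into consecutive segments that lie in sets at strictly increasing positions of the list.

Put
$$s=\lceil\sqrt S\,\rceil,\qquad k=2^{\lceil\sqrt{\log n\log\log n}\,\rceil}.$$
We also use an integer $\beta=\Theta(\log^2 n)$ and an even integer $H=\Theta(k\log n)$, both with sufficiently large constants. We may assume that $n$ is large, so that $s\ge 2k$ and $H\le n$.

When treating a set $X$ with $|X|>s$, we write $y=\lceil |X|/k\rceil$. Recursive calls concern sets of at most $2y\le 3|X|/k$ nodes. The depth of recursion is thus $h=O(\log n/\log k)$, and
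$$k^{O(1)}(\log n)^{O(h)}\le\Gamma. \tag{1}$$

"With high probability" means with failure probability at most $n^{-c}$, for a constant $c$ as large as we wish. Only polynomially many such events are used. In the analysis, we regard the construction as stopped if one of them fails.

### 3.2. Searching with an index

If $|X|\le s$, an index of $X$ is just the set $X$. Otherwise it has three components.

* **(I1)** A potential $\pi$ on $X$ whose reduced lengths $\bar l(u,v)=l(u,v)+\pi(u)-\pi(v)$ are non-negative.
* **(I2)** A set $P\subseteq X$ of $O(k\log n)$ *landmarks*, with the values $d_X(p,v)$ and $d_X(v,p)$ for all $p\in P$, $v\in X$. We put $\rho(v)=\min_{p\in P}\{d_X(p,v)+d_X(v,p)\}$.
* **(I3)** A list $\mathcal L$ of $O(k\log n)$ subsets of $X$, each with at most $2y$ nodes and with its own index. Each node lies in $O(\log^2 n)$ entries. A canonical path $Q$ of $G[X]$ follows $\mathcal L$ whenever $\bar l(Q)\le\rho(v)/\beta$ for all $v\in Q$.

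Negating $\pi$, exchanging the distance tables and reversing the lists gives an index for the reversed network.

**Lemma 1.** *Given an index of $Z$ and initial labels $\lambda_0$ on $Z$, the values $\min_{u\in Z}\{\lambda_0(u)+d_Z(u,v)\}$, $v\in Z$, can be computed in $\Gamma\lceil |Z|/s\rceil$ passes with $O(S)+\Gamma n$ words.*

**Proof.** We may assume that some initial label is finite. One pass then makes all labels finite. We use two procedures that share a label array $\lambda$ on $Z$, initially $\lambda_0$.

LOAD$(W)$ applies when $|W|\le 2s$. In one pass, it relaxes all arcs of $G[Z]$ and stores the length matrix of $G[W]$. It then runs the Bellman–Ford algorithm on $G[W]$ in memory, starting from the current labels.

SEARCH$(X,W)$ applies when $X\subseteq Z$ has an index, $W\subseteq X$ and $|W|>s$. It has four steps.

*Step 1. Relax.* In one pass, relax all arcs of $G[Z]$. Call the resulting labels $\lambda^\circ$.

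*Step 2. Bound the labels.* For $p\in P$ and $q\in W$, compute
$$t(p)=\min_{w\in W}\{\lambda^\circ(w)+d_X(w,p)\},$$
$$U(q)=\min_{p\in P}\{t(p)+d_X(p,q)\},\qquad L(q)=\max_{p\in P}\{t(p)-d_X(q,p)\}.$$
Replace $\lambda(q)$ by $\min\{\lambda(q),U(q)\}$. The *window* of $q$ is $[L(q)-\pi(q),\,U(q)-\pi(q)]$. Its width $\omega(q)=U(q)-L(q)$ is at most $\rho(q)$.

*Step 3. Form groups.* Let $\gamma_1$ be the least positive width, and let $\gamma_{j+1}$ be the least width that is at least $2\gamma_j$, as long as such widths exist. Put
$$W_j=\{q\in W:\ \gamma_j/2\le\omega(q)<2\gamma_j\}.$$
Cover the union of the windows of $W_j$ by disjoint intervals $[a,\,a+\gamma_j/(2\beta))$, each starting at the leftmost uncovered point. Each interval defines a *group*, consisting of the nodes of $W_j$ whose windows meet it. Go through the values of $j$ in decreasing order and then in increasing order, each time listing the groups of $W_j$ from left to right.

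*Step 4. Treat the groups.* Replace each listed group $B$ by the *tasks* $(Y,B\cap Y)$, where $Y$ runs through $\mathcal L$ and empty intersections are omitted. Treat the tasks in order. A task with more than $s$ nodes is *large*, and is treated by SEARCH$(Y,B\cap Y)$. Collect consecutive other tasks into a batch until their total size exceeds $s$, a large task is next, or the sequence ends. Treat each batch by applying LOAD to its union.

The algorithm calls LOAD$(Z)$ if $|Z|\le s$, and SEARCH$(Z,Z)$ otherwise. Every label it produces is an initial label plus the length of a walk in $G[Z]$, so no label becomes too small.

Say that a call *serves* a path $Q$ from $u$ to $v$ if it ends with $\lambda(v)\le\lambda^\circ(u)+l(Q)$, where $\lambda^\circ$ denotes the labels after its first pass. LOAD$(W)$ serves every path in $W$. We show by induction that SEARCH$(X,W)$ serves every canonical path $Q$ of $G[X]$ contained in $W$. This will prove correctness.

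For $q\in Q$, put $z(q)=\lambda^\circ(u)+l(Q[u,q])$. On an arc $(q,q')$ of $Q$, the triangle inequality gives
$$U(q')\le U(q)+l(q,q'),\qquad L(q')\le L(q)+l(q,q').$$
Also $L(u)\le z(u)$, by the definition of $t$. Thus, along $Q$, the function $z-L$ is non-negative and non-decreasing, and $U-z$ is non-increasing.

If $U(v)\le z(v)$, then Step 2 serves $Q$. Otherwise $U-z$ is positive on all of $Q$. The function $e=\max\{z-L,\,U-z\}$ is first non-increasing and then non-decreasing, and $0<\omega/2\le e\le\omega$.

Let $j(q)$ be the largest $j$ with $\gamma_j\le 2e(q)$. The width $\omega(q)$ lies in some $[\gamma_i,2\gamma_i)$, so $j(q)$ exists and is at least $i$. Therefore
$$\gamma_{j(q)}/2\le e(q)\le\omega(q)<2\gamma_{j(q)},$$
that is, $q\in W_{j(q)}$. Like $e$, the function $j$ is first non-increasing and then non-decreasing.

The number $z(q)-\pi(q)$ lies in the window of $q$, and it increases by $\bar l(q,q')\ge0$ along each arc. Assign $q$ to the group of $W_{j(q)}$ whose interval contains this number. Then $Q$ follows the list of groups. A segment assigned to one group of $W_j$ has reduced length less than
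$$\gamma_j/(2\beta)\le\omega(q)/\beta\le\rho(q)/\beta$$
for each of its nodes $q$. By (I3), that segment follows $\mathcal L$. Hence $Q$ follows the list of tasks.

Segments assigned to one batch form a subpath, which LOAD serves. A segment assigned to a large task is served by induction. The arc joining two successive pieces is relaxed in the first pass of the later call. So $Q$ is served.

Each node of $W$ occurs in $O(\beta)$ listed groups, hence in at most $\mu=O(\log^4 n)$ tasks. With $w=|W|$, there are at most $\mu w/s$ large tasks and at most $2\mu w/s+1$ batches. The large tasks have total size at most $\mu w$. By induction, a call with $i$ levels of recursion makes at most $(5\mu)^i w/s$ passes, and (1) gives the bound. The working memory consists of one loaded matrix and one task list per level. ∎

### 3.3. Splitting a set of nodes

A *quasi-metric* on $X$ is a non-negative function $D$ that satisfies the triangle inequality and $D(v,v)=0$. A *query on* $Y\subseteq X$ specifies a set $B\subseteq Y$ and returns $\min_{b\in B}D(b,v)$ and $\min_{b\in B}D(v,b)$ for all $v\in Y$.

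Given an integer function $g$ on $X$, call a node $a$ *$\delta$-safe* if, for all $q\in X$,
$$D(a,q)\le\delta\ \Rightarrow\ g(a)\le g(q),\qquad D(q,a)\le\delta\ \Rightarrow\ g(q)\le g(a).$$

**Lemma 2.** *For $Y\subseteq X$ and $R>0$, there is a random function $g:X\to\{1,\dots,9\}$ whose values on $Y$ can be found with $O(\log n)$ queries on $Y$, and which has the following properties.*

*(a) With high probability, each class $Y\cap g^{-1}(i)$ either has at most $3|Y|/4$ nodes or satisfies $D(u,v)\le2R$ for all its nodes $u,v$.*

*(b) For fixed $a\in X$ and $\delta\ge0$, the probability that $a$ is not $\delta$-safe is $O((\delta/R+n^{-3})\log n)$.*

**Proof.** The out-ball of $v$ is $\{q\in Y:D(v,q)\le R\}$. Sample $O(\log n)$ nodes of $Y$, and call $v\in Y$ *out-light* if its out-ball contains at most $5/8$ of the sample. By Chernoff's bound, with high probability the out-balls of out-light nodes have at most $3|Y|/4$ nodes, and those of all other nodes of $Y$ have more than $|Y|/2$.

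Rank the out-light nodes in random order, and choose $\xi$ uniformly from $\{iR/n^3:1\le i\le n^3\}$. For $v\in X$, let $f_\xi(v)$ be the least rank of an out-light node $b$ with $D(b,v)\le\xi$, or $\infty$ if there is none. Let $f^*$ be a median of $f_\xi$ on $Y$. Put $g^+(v)=1,2,3$ according as $f_\xi(v)$ is greater than, equal to, or less than $f^*$. One query finds $\{v\in Y:f_\xi(v)\le i\}$, so binary search finds $g^+$ on $Y$.

Define in-balls, in-light nodes and $g^-$ in the same way for the reversed quasi-metric, with the values 1 and 3 exchanged. Let $g=3(g^+-1)+g^-$.

Consider a class with more than $3|Y|/4$ nodes. It must have $g^+=2$. It cannot lie in the out-ball of an out-light node, so $f^*=\infty$ and the class contains no out-light node. Likewise it contains no in-light node. For $u,v$ in the class, the out-ball of $u$ therefore meets the in-ball of $v$. This proves (a).

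For (b), fix the samples. Suppose that $f_{\xi-\delta}(a)=f_{\xi+\delta}(a)$. If $D(a,q)\le\delta$, then $f_\xi(q)\le f_{\xi-\delta}(a)=f_\xi(a)$. If $D(q,a)\le\delta$, then $f_\xi(a)=f_{\xi+\delta}(a)\le f_\xi(q)$. So $a$ is $\delta$-safe for $g^+$.

Order the out-light nodes by distance to $a$. The function $x\mapsto f_x(a)$ jumps only at the distance of a node whose rank is smaller than all preceding ranks. The expected number of jumps is thus at most $1+\ln n$. A given jump is within $\delta$ of $\xi$ with probability at most $2\delta/R+n^{-3}$. The same holds for $g^-$, and a node safe for both functions is safe for $g$. ∎

We shall apply Lemma 2 recursively in two ways, which share the following scheme. Let $|X|>s$, and let $c$ be a symmetric function on pairs of nodes of $X$, with $c(v,v)=0$ and $c(u,v)>0$ for $u\ne v$. A *splitting tree* has root $X$. A set with at most $2y$ nodes is a leaf. Any larger set $Y$ is *internal* and is treated as follows.

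*Step 1. Choose a centre.* For $v\in Y$, let $\theta(v)$ be the least number such that $c(v,q)>\theta(v)$ for at most $y$ nodes $q\in Y$. Sample $O(\log n)$ nodes of $Y$. Let $p$ minimize $\theta(\cdot)$ in the sample, and put $\theta=\theta(p)>0$.

*Step 2. Set nodes aside.* Record a *side set* $E\subseteq\{v\in Y:c(p,v)>\theta\}$. It has at most $y$ nodes.

*Step 3. Split.* Take a set $Y'\subseteq Y$ and a quasi-metric $D$ on $X$ such that
$$D(u,v)+D(v,u)\le\theta/2\ \Rightarrow\ c(u,v)\le\theta/2. \tag{2}$$
Apply Lemma 2 to $Y'$ with $R=\theta/8$. The nonempty classes, in the order of $g$, are the children of $Y$.

Each application will specify $c$, $E$, $Y'$ and $D$. The sets $E$ and $Y'$ may overlap. The *output* of the tree consists of its leaves and side sets. By Lemma 2(a) and (2), each child of $Y$ either has at most $3|Y|/4$ nodes or is *tight*, meaning that $c\le\theta/2$ on all its pairs.

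**Lemma 3.** *With high probability, a splitting tree has at most $3k$ internal sets. Its output then consists of $O(k)$ sets of at most $2y$ nodes each.*

**Proof.** With high probability, at most half of the nodes $v\in Y$ have $\theta(v)<\theta$. A tight child with at least $|Y|-y>|Y|/2$ nodes would contradict this. Since $|Y|>2y$, every child therefore has at most $|Y|-y/2$ nodes.

The internal sets with no internal child are disjoint, so there are at most $k/2$ of them. Fewer than that have two or more internal children. For the sets $Y$ with exactly one internal child $Y_1$, the differences $Y\setminus Y_1$ are disjoint and have at least $y/2$ nodes. There are at most $2k$ such sets. ∎

### 3.4. Obtaining distances from smaller sets

Fix $X$ with $|X|>s$, and write $d=d_X$. Let $\mathcal C$ be a family of subsets of $X$ that have indices. A *move* is a single arc, or a path contained in a member of $\mathcal C$. A path *needs at most $j$ moves* if it is a concatenation of at most $j$ moves, consecutive ones sharing an endpoint.

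Let $M^j(u,v)$ be the least length of a walk from $u$ to $v$ in $G[X]$ made of at most $j$ moves. An *extension* replaces labels $\lambda$ by $\min_u\{\lambda(u)+M^1(u,\cdot)\}$. It takes one pass for the arcs and one application of Lemma 1 to each member of $\mathcal C$, all reading the old labels. Thus $j$ extensions give $\min_u\{\lambda(u)+M^j(u,\cdot)\}$. The same can be done in the reversed network.

The next lemma enlarges $\mathcal C$ so that shortest paths need fewer moves. It reads the relevant scale of lengths from round trips of few moves, which is why the precision of the data plays no role.

**Lemma 4.** *With $O(kH\log n)$ extensions, one can construct a splitting tree with the following property. If a fixed canonical path $Q$ of $G[X]$ needs at most $H$ moves, then with probability at least $1/2$ it needs at most $H/2$ moves once the output of the tree is added to $\mathcal C$.*

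**Proof.** Use $c(u,v)=M^H(u,v)+M^H(v,u)$. At an internal set $Y$ with centre $p$, put
$$E=\{v\in Y:c(p,v)>\theta\},\qquad Y'=\{v\in Y:M^{2H}(p,v)+M^{2H}(v,p)\le2\theta\}.$$
Charge $\sigma=\theta/H$ for each move, and define on $X$
$$\Delta(u,v)=\min_{j\ge0}\{M^j(u,v)+j\sigma\},\qquad\varphi(v)=\Delta(p,v),$$
$$D(u,v)=\Delta(u,v)+\varphi(u)-\varphi(v).$$
The function $\Delta$ satisfies the triangle inequality and $\Delta(v,v)=0$, so $D$ is a quasi-metric.

To check (2), let $j$ and $j'$ attain $\Delta(u,v)$ and $\Delta(v,u)$. The hypothesis of (2) reads
$$M^j(u,v)+M^{j'}(v,u)+(j+j')\sigma\le\theta/2.$$
The first two terms are together the length of a closed walk, which is non-negative. Hence $j+j'\le H/2$, and $c(u,v)\le\theta/2$ follows.

Next we implement the queries. For $u,v\in Y'$,
$$M^{4H}(u,v)\le M^{2H}(u,p)+M^{2H}(p,v)\le4\theta-M^{2H}(p,u)-M^{2H}(v,p)\le4\theta+d(u,v).$$
The last inequality uses the closed walk through $p,u,v$. It follows that $\Delta(u,v)\le d(u,v)+8H\sigma$, so the minimum defining $\Delta(u,v)$ is attained at some $j\le8H$.

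As $p\in Y'$, we obtain $\varphi$ on $Y'$ with $8H$ extensions. A query on $Y'$ takes $8H$ extensions in each direction, starting with the labels $\varphi$ or $-\varphi$ on the queried set and $\infty$ elsewhere. Choosing $p$ and finding $E$ and $Y'$ takes $O(H\log n)$ extensions. Lemmas 2 and 3 now give the stated cost.

Fix a decomposition of $Q$ into at most $H$ moves. At each internal set $Y$ we *mark* some of these moves. If $Q$ avoids $Y\setminus E$, we mark none. Otherwise, let $u$ and $v$ be the first and last nodes of $Q$ in $Y\setminus E$. We mark the at most four moves that contain $u$ or $v$, and every move inside $Q[u,v]$ on which $g$ is not constant.

Every node $q$ of $Q[u,v]$ satisfies
$$M^{2H}(p,q)+M^{2H}(q,p)\le M^H(p,u)+d(u,v)+M^H(v,p)\le c(p,u)+c(p,v)\le2\theta.$$
So the nodes of $Q[u,v]$ that lie in $Y$ also lie in $Y'$.

Consider a run of consecutive unmarked moves that is contained in $Y$. If $Q$ avoids $Y\setminus E$, or if the run comes before $u$ or after $v$, then the run lies in $E$. Otherwise it lies between $u$ and $v$ and $g$ is constant on it, so it lies in one child of $Y$. Descending from the root, we see that a run of moves that are never marked lies in one output set. If $K$ moves are marked in the whole tree, then $Q$ needs at most $2K+1$ moves for the enlarged family.

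It remains to bound $K$. At $Y$, cut $Q[u,v]$ at the ends of the moves into at most $H$ pieces. For a piece from $a$ to $b$, put
$$\delta=d(a,b)+2\sigma+\varphi(a)-\varphi(b).$$
Every node $q$ of the piece satisfies $D(a,q)+D(q,b)\le\delta$, and both terms are non-negative. Call the piece safe if $a$ and $b$ are $\delta$-safe. In that case $g(a)\le g(q)\le g(b)$ for all its nodes $q$. So either $g$ is constant on the piece, or $g(a)<g(b)$. In a run of safe pieces, the second case occurs at most eight times.

We have $\varphi(u)\le M^H(p,u)+\theta$ and $\varphi(v)\ge d(p,v)\ge d(u,v)-M^H(u,p)$. Summing over the pieces gives
$$\sum\delta\le d(u,v)+2H\sigma+\varphi(u)-\varphi(v)\le3\theta+c(p,u)\le4\theta.$$
Since $R=\theta/8$, Lemma 2(b) bounds the expected number of unsafe pieces by $O(\log n)$, conditionally on all choices made before $g$. The expected number of moves marked at $Y$ is therefore $O(\log n)$.

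By Lemma 3, the expectation of $K$ is $O(k\log n)$, with a constant independent of $H$. If the constant in $H$ is large enough, Markov's inequality completes the proof. ∎

Start with $\mathcal C$ empty. In one *round*, construct $O(\log n)$ independent trees by Lemma 4, build indices for their output sets recursively, and add these sets to $\mathcal C$. With high probability, every canonical path that needed at most $H$ moves now needs at most $H/2$.

By cutting into $2^i$ subpaths, a canonical path that needed at most $2^iH$ moves now needs at most $2^{i-1}H$. After $\lceil\log_2 n\rceil$ rounds, we have
$$M^H=d_X. \tag{3}$$
The family $\mathcal C$ then has $O(k\log^2 n)$ members.

### 3.5. Completing the index

By (3), distances from or to any labelled subset of $X$ now cost $H$ extensions. For (I1), let $\pi$ be the distance from any fixed node of $X$. For (I2), sample $O(k\log n)$ landmarks uniformly and compute their tables.

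From now on, let $c(u,v)=d(u,v)+d(v,u)$, which is a metric. Let $\rho^*(v)>0$ be the least radius at which the closed $c$-ball around $v$ has more than $y$ nodes. With high probability each of these balls contains a landmark, so $\rho\le\rho^*$.

**Lemma 5.** *With $O(kH\log n)$ extensions, one can construct a random list of $O(k)$ sets of at most $2y$ nodes, in which each node occurs $O(\log n)$ times. A fixed path $Q$ with $\bar l(Q)\le\rho^*(v)/\beta$ for all $v\in Q$ follows the list with probability at least $1/2$.*

**Proof.** Construct a splitting tree with
$$E=\{v\in Y:c(p,v)>2\theta\},\qquad Y'=Y,\qquad D(u,v)=d(u,v)+\pi(u)-\pi(v).$$
Condition (2) is immediate. The list of a leaf is the leaf itself. The list of an internal set is $E$, followed by the lists of its children in order. We return the list of $X$. Its length and the cost follow from Lemmas 2 and 3.

Suppose that $v$ is in the side set of $Y$. If the child containing $v$ is tight, then all its nodes are at $c$-distance more than $\theta$ from $p$, so it has at most $y$ nodes. In every case, then, that child has at most $3|Y|/4$ nodes. Hence $v$ lies in $O(\log n)$ side sets and in one leaf.

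Put $\rho_0=\min_{v\in Q}\rho^*(v)$. Call an arc $(a,b)$ of $Q$ *reversed* at an internal set $Y$ if $a,b\in Y$, $\theta\ge\rho_0/3$ and $g(a)>g(b)$. Suppose that no arc is reversed at any set. We show, upwards from the leaves, that every subpath of $Q$ contained in $Y$ follows the list of $Y$.

This is clear if $Y$ is a leaf or the subpath lies in $E$. Otherwise, the subpath has a node $v$ with $c(p,v)\le2\theta$. The ball of radius $3\theta$ around $v$ contains at least $|Y|-y>y$ nodes, so $\rho_0\le3\theta$. Therefore $g$ is non-decreasing on the subpath. It splits into segments that lie in successive children, and induction applies.

Fix an arc $(a,b)$ of $Q$. By Lemma 2(b), its conditional probability of being reversed at $Y$ is $O((\bar l(a,b)/\theta+n^{-3})\log n)$. The internal sets containing both $a$ and $b$ form a chain. At each step of this chain, either the size is multiplied by at most $3/4$, or the child is tight and $\theta$ is at least halved.

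The first case occurs $O(\log n)$ times. Between two occurrences, the terms $1/\theta$ with $\theta\ge\rho_0/3$ sum to at most $6/\rho_0$. Summing over the arcs of $Q$, the probability of any reversal is at most
$$O\big(\bar l(Q)\log^2 n/\rho_0\big)+O\big(kn^{-2}\log n\big).$$
This is less than $1/3$ if the constant in $\beta$ is large enough. ∎

Let $\mathcal L$ be the concatenation of $O(\log n)$ independent lists from Lemma 5, and build indices for its entries recursively. A union bound over the canonical paths gives (I3) with high probability.

**Lemma 6.** *If $G[Z]$ has no negative length cycle, an index of $Z$ can be built with high probability in $\Gamma\lceil n/s\rceil$ passes and $O(S)+\Gamma n$ words.*

**Proof.** Consider a set $X$ of the recursion with $|X|>s$. Apart from its recursive calls, it uses $k^{O(1)}$ extensions. By Lemma 1, each takes at most
$$1+\sum_{Y\in\mathcal C}\Gamma\lceil|Y|/s\rceil\le\Gamma|X|/s$$
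passes. The tables and lists belonging to $X$ occupy $k^{O(1)}|X|$ words.

The recursive calls of $X$ concern $O(k\log^2 n)$ sets, of total size $O(|X|\log^2 n)$. All sets of the recursion therefore have total size $n(\log n)^{O(h)}$. The calls run one after another, and only one matrix is loaded at a time. The bounds follow from (1). ∎

## 4. A test to detect negative length cycles

We now allow negative cycles and complete the proof of the Theorem. Number the nodes $1,\dots,n$ with $r=1$, and let $N_j=\{1,\dots,j\}$.

An *attempt on $N_j$* builds an index of $N_j$ and applies Lemma 1 with label $0$ at $r$ and $\infty$ elsewhere. It fails if an operation is undefined or if the resource bounds of Section 3 are exceeded. Otherwise, one further pass checks that all labels are finite, that
$$\lambda(r)=0,\qquad \lambda(v)\le\lambda(u)+l(u,v)\quad\text{for all arcs }(u,v)\text{ of }G[N_j],$$
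and that every $v\ne r$ has an entering arc on which equality holds. One such arc is recorded for each $v$. The attempt succeeds if all checks are met.

No perturbed cycle has length zero, so the recorded arcs contain no cycle and form a tree rooted at $r$. A successful attempt therefore certifies a shortest path tree with sharp labels, and the absence of negative cycles in $G[N_j]$. If $G[N_j]$ has no negative cycle, the attempt succeeds with high probability.

The complete algorithm is as follows.

*Step 1. Look for a tree.* Make an attempt on $N$. If it succeeds, delete the nodes whose tree paths contain an artificial arc, since these are the unreachable nodes. Return the remaining tree.

*Step 2. Locate a cycle.* The attempt on $N_1$ succeeds trivially. By binary search, find $j$ such that an attempt on $N_{j-1}$ has succeeded and an attempt on $N_j$ has failed. Keep the index of $N_{j-1}$.

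*Step 3. Extract the cycle.* Apply Lemma 1 to $N_{j-1}$ with initial labels $l(j,v)$. In one pass, record for each node an arc that attains its label, either from $j$ or from another node of $N_{j-1}$. In the same pass, look for a node $v$ with $\lambda(v)+l(v,j)<0$. Follow the recorded arcs back from $v$ to $j$, and close the path with $(v,j)$. If this produces a negative cycle, return it. Otherwise restart from Step 1.

Every answer has been checked, so it is correct. A returned cycle is simple and negative, and hence contains no artificial arc.

If $G$ has no negative cycle, Step 1 succeeds with high probability. Suppose that $G$ has one. With high probability, all attempts on sets without negative cycles build correct indices and succeed. Then $j$ is the least number for which $G[N_j]$ has a negative cycle, and every such cycle passes through $j$. In Step 3, $\lambda(v)$ is the least length of a path from $j$ to $v$ whose other nodes lie in $N_{j-1}$. So a suitable $v$ exists, and the recorded arcs lead back to $j$.

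Steps 1 to 3 make $O(\log n)$ attempts, and are executed $O(1)$ times in expectation. Lemmas 1 and 6 give the bounds on passes and memory. Each pass takes $O(m+n+S)$ time and is followed by at most $O(s^3)+\Gamma n$ operations in memory. For $S=n$, the expected time is therefore $\Gamma\,(m\sqrt n+n^2)$. This proves the Theorem. ∎

## 5. Conclusion

With randomization and almost linear memory, the general SPT problem needs only $n^{1/2+o(1)}$ expected passes over the arcs, whatever the signs and the precision of the lengths. A negative length cycle can be exhibited within the same bounds.

Three questions are left open. Can the memory be reduced to a constant number of node arrays, as in [5]? Can the algorithm be made deterministic? Can the exponent $1/2$ be lowered for real lengths, as it has been for reachability [15]?
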